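# Worst-Case Identification of Discrete Hammerstein Systems: A Periodic Input That Beats White Noise for Linear Estimates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This note asks whether a single input record can serve all stable discrete Hammerstein systems at once. The input has period $n$, and one period is observed in the steady state. The nonlinear characteristic is bounded and has a bounded second derivative near the point of estimation and near a reference point. Elsewhere it is arbitrary. For a sequence of periods $n$, we construct a signal with which the kernel regression estimate recovers the characteristic, up to a gain and an offset, with root mean square error $O(n^{-2/5})$. The bound is uniform over such characteristics and over impulse responses of bounded $\ell^1$ norm. For a typical periodically repeated record of independent, identically distributed inputs, with disturbances present, every estimate linear in the outputs has worst-case error at least of order $(n\log n)^{-1/3}$, whatever the input distribution. With disturbances present, no periodic signal and no linear estimate improves on $n^{-2/5}$.**

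## I. Introduction

A Hammerstein system passes its input through a memoryless characteristic $\varphi$ and then through a linear filter with impulse response $\{k_j\}$. Greblicki and Pawlak [8] recovered $\varphi$ without assuming a functional form, or even continuity. They used independent, identically distributed inputs $U_i$ and the estimate

$$\hat\psi(u)=\frac{\sum_{i=0}^{n-1}Y_{i+1}K\left(\frac{u-U_i}{h}\right)}{\sum_{i=0}^{n-1}K\left(\frac{u-U_i}{h}\right)}.\tag{1}$$

If $\varphi$ and the input density have two bounded derivatives near $u$, the estimate converges to an affine function of $\varphi(u)$ at the rate $n^{-2/5}$ in probability. Later results for other regression estimates are collected in [9].

These results fix the system first and draw the input afterwards, so the set of bad records depends on the system. A test signal, however, is often generated once, stored, and replayed. Is there one record that is good for all systems?

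The obstacle is the *system noise*, i.e., the contribution of the earlier inputs $U_{i-j}$ to $Y_{i+1}$. Away from $u$ the characteristic is arbitrary, and stability allows a large coefficient at any lag. The inputs preceding the visits to a window must therefore have nearly the same distribution, in total variation, for all windows and at every lag. A random record with $p$ equally likely levels achieves this with accuracy of order $p/\sqrt n$. Balancing this against the interpolation error $p^{-2}$ gives only $n^{-1/3}$. To retain $n^{-2/5}$ we look for a record that is much more regular than a random one, at all lags simultaneously.

The constructions known to us do not provide this. Maximum-length sequences [16], the standard multilevel test signals [4], are almost exactly balanced at most lags. At multiples of $n/(p-1)$, however, one symbol determines the other. Serially balanced sequences [3] and circulant orthogonal arrays [10] control a limited range of lags. Character sum bounds [11] cover all lags, but give no better accuracy than a random sequence has. The closest work is that of Gong [6], [7], whose interleaved sequences were designed to have small correlations. We borrow their structure and establish a different balance property, in total variation.

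In this note we consider periodic inputs in the steady state and bounded, locally smooth characteristics. We obtain three results.

1. An explicit signal with $p$ levels and period $n\approx p^5/4$ is balanced at every nonzero lag with accuracy $O(\sqrt{p/n})$, which is the best possible order. With this signal and the triangular kernel, (1) has worst-case error $O(n^{-2/5})$.
2. With disturbances present, the best exponent that linear estimates can attain on typical white noise records is $1/3$.
3. With disturbances present, $2/5$ is the best exponent over all periodic signals and linear estimates. It remains so without disturbances if smoothness is assumed only on the scale of the kernel window.

## II. Identification Problem

The system is

$$W_i=\varphi(U_i)+\xi_i,\qquad Y_i=\sum_{j=1}^{\infty}k_jW_{i-j}+\eta_i,\tag{2}$$

where $\|k\|_1=\sum_j|k_j|<\infty$. The disturbances $\{\xi_i\}$ and $\{\eta_i\}$ are mutually independent sequences of independent, identically distributed variables, independent of the input. They have zero means and finite standard deviations $\sigma_\xi,\sigma_\eta$, which may vanish. We write $\sigma^2=\sigma_\xi^2+\sigma_\eta^2$.

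A *signal* is a known real sequence $\{U_i;\ i=0,\pm1,\cdots\}$ with period $n$. We observe $Y_1,\cdots,Y_n$. Unless stated otherwise, expectations are taken over the disturbances, with the signal held fixed.

By periodicity, $\varphi(U_i)$ enters $Y_{i+1}$ with the gain

$$\alpha=k_1+k_{n+1}+k_{2n+1}+\cdots.$$

For a fixed system, $\alpha\to k_1$ as $n\to\infty$. As in [8], only the product of the gain and the characteristic can be recovered.

For $u\in[0,1]$ and $\rho>0$, let $\Phi(u,\rho)$ be the class of Borel functions $\varphi:\mathbb R\to[-1,1]$ such that $\varphi(0)=0$ and $|\varphi''|\le1$ at all points within distance $\rho$ of $0$ or of $u$. Let $\mathcal K$ be the class of impulse responses with $k_1=1$ and $\sum_{j\ge2}|k_j|\le1$. The *worst-case error* of an estimate $\hat\varphi$ on a given signal is

$$R=\sup_{u\in[0,1]}\ \sup_{\varphi\in\Phi(u,\rho)}\ \sup_{k\in\mathcal K}\left[E\big(\hat\varphi(u)-\alpha\varphi(u)\big)^2\right]^{1/2}.\tag{3}$$

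An estimate is *linear* if

$$\hat\varphi(u)=\sum_{i=0}^{n-1}w_i(u)Y_{i+1},$$

where the weights may depend in any way on the whole signal. Kernel, nearest neighbor, local polynomial and orthogonal series estimates are linear, provided their tuning does not use the outputs. From now on, sums over $i$ extend over $0,\cdots,n-1$, and $\|\cdot\|$ is the Euclidean norm.

We record some consequences of (3) for a linear estimate. The system whose only nonzero coefficient is $k_1=1$ gives, for $\varphi\in\Phi(u,\rho)$,

$$\Big|\sum_iw_i(u)\varphi(U_i)-\varphi(u)\Big|\le R,\qquad \sigma\|w(u)\|\le R.\tag{4}$$

Subtracting the biases for the two systems with $k_1=1$ and $k_{j+1}=\pm1$, we get

$$\Big|\sum_iw_i(u)\varphi(U_{i-j})\Big|\le R,\qquad j=1,\cdots,n-1.\tag{5}$$

Finally, let $I\subset[0,1]$ be an interval with center $u$ and length $\ell$. Put $g_I(x)=(1-4(x-u)^2/\ell^2)^3$ on $I$ and $g_I=0$ elsewhere. Since $|g_I''|\le24/\ell^2$, the function $\ell^2g_I/24$ belongs to $\Phi(u,\rho)$. By (4),

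$$\text{either}\quad R\ge\ell^2/48\quad\text{or}\quad\sum_iw_i(u)g_I(U_i)\ge1/2.\tag{6}$$

## III. The Input Signal

Let $p\ge5$ be a prime, and let

$$L=p\lfloor p/4\rfloor,\qquad T=p^3-1,\qquad n=LT.$$

Thus $p^5/8\le n\le p^5/4$. By Bertrand's postulate, every large sample size is within a constant factor of such an $n$.

Let $\gamma$ be a primitive element of the field $\mathbb F_{p^3}$, and let $\operatorname{Tr}y=y+y^p+y^{p^2}$ be the trace onto $\mathbb F_p$. Choose a prime $q$ with $L<q<2L$ and a primitive root $\omega$ modulo $q$. Denote by $\omega_t\in\{1,\cdots,q-1\}$ the residue of $\omega^t$.

Write each integer $i$ as $i=t+Lx$ with $0\le t<L$, and define

$$c_i=\operatorname{Tr}\big(\gamma^{\,x+2\omega_t}\big)+t\pmod p,\qquad U_i=\frac{c_i}{p-1},\tag{7}$$

where $c_i$ is taken in $\{0,\cdots,p-1\}$. The signal has period $n$ and takes $p$ equally spaced levels in $[0,1]$.

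The sequence $\{c_i\}$ interleaves $L$ copies of a maximum-length sequence, each with its own delay and level offset, as in [6], [7]. The delays come from Welch's construction of Costas arrays [5]. They ensure that, at a lag not divisible by $L$, at most two of the copies are out of balance. At the remaining lags the offsets $t$ restore the balance. The following lemma, proved in the Appendix, makes this precise.

*Lemma:* Each symbol $a\in\mathbb F_p$ occurs exactly $n/p$ times among $c_0,\cdots,c_{n-1}$. Let $F:\mathbb F_p\to[-1,1]$ satisfy $\sum_bF(b)=0$. Then, for every $a$ and every integer $j$ not divisible by $n$,

$$\Big|\frac pn\sum_{i:\,c_i=a}F(c_{i-j})\Big|\le\frac1T+\frac{2p^3}{n}.\tag{8}$$

For $0<j<L$ the second term on the right can be omitted.

The two terms in (8) are of order $n^{-3/5}$ and $n^{-2/5}$, respectively.

## IV. Convergence of the Estimate

We apply (1) with

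$$K(x)=\max(1-|x|,0),\qquad h=1/(p-1).\tag{9}$$

The bandwidth is thus of order $n^{-1/5}$, as in [8]. Let $\varphi_h$ be the piecewise linear interpolant of $\varphi$ at the levels $0,h,\cdots,1$. Let $\bar\varphi$ be the mean of $\varphi$ over the levels, and let $M$ be the maximum of $|\varphi-\bar\varphi|$ over them. Put $\delta=\bar\varphi\,(\sum_jk_j-\alpha)$.

*Theorem 1:* Let the signal be (7) and let (9) hold. For every characteristic $\varphi$, every $k$ with $\|k\|_1<\infty$, and every $u\in[0,1]$,

$$\big|E\hat\psi(u)-\alpha\varphi_h(u)-\delta\big|\le M\Big(\frac1T\sum_{j\ge2}|k_j|+\frac{2p^3}{n}\sum_{j>L}|k_j|\Big)\tag{10}$$

and

$$[\operatorname{var}\hat\psi(u)]^{1/2}\le(\|k\|_1\sigma_\xi+\sigma_\eta)\sqrt{p/n}.\tag{11}$$

If $\rho\ge h$, the linear estimate $\hat\varphi(u)=\hat\psi(u)-\hat\psi(0)$ satisfies

$$R\le C(1+\sigma)\,n^{-2/5},\tag{12}$$

where $C$ is an absolute constant.

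*Remark 1:* Without disturbances, (10) is a deterministic bound which holds for all stable systems and all points simultaneously.

*Remark 2:* The signal also helps for each individual system. With a white noise input, the system noise contributes an error of order $(nh)^{-1/2}$, i.e., $n^{-2/5}$, to (1); see [9]. For a fixed stable system with bounded $\varphi$, the right side of (10) is $o(n^{-2/5})$, because $L\to\infty$. For a stable ARMA subsystem it is $O(n^{-3/5})$.

*Proof of Theorem 1:* Define the level means

$$\bar Y_a=\frac pn\sum_{i:\,c_i=a}Y_{i+1}.$$

The levels are equally frequent, and $\sum_aK(u/h-a)=1$ on $[0,1]$. Hence

$$\hat\psi(u)=\sum_aK(u/h-a)\bar Y_a.$$

This is a convex combination, and the same combination of the values $\varphi(ah)$ is $\varphi_h(u)$. It therefore suffices to prove (10) and (11) at $u=ah$.

By (2),

$$E\bar Y_a=\sum_{j\ge0}k_{j+1}\,\frac pn\sum_{i:\,c_i=a}\varphi(U_{i-j}).$$

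When $n$ divides $j$, the inner mean equals $\varphi(ah)$. These terms add up to $\alpha\varphi(ah)$. For the other $j$, apply the lemma to $F(b)=(\varphi(bh)-\bar\varphi)/M$, the case $M=0$ being trivial. The inner mean differs from $\bar\varphi$ by at most $M/T$ if $j<L$, and by at most $M(1/T+2p^3/n)$ otherwise. Summation gives (10).

Next,

$$\bar Y_a-E\bar Y_a=\sum_{j\ge0}k_{j+1}\,\frac pn\sum_{i:\,c_i=a}\xi_{i-j}+\frac pn\sum_{i:\,c_i=a}\eta_{i+1}.$$

Each mean here is taken over $n/p$ independent variables, so Minkowski's inequality yields (11).

If $\varphi\in\Phi(u,\rho)$ and $\rho\ge h$, then $|\varphi_h(u)-\varphi(u)|\le h^2/8$, $\varphi_h(0)=0$, and $M\le2$. For $k\in\mathcal K$ we have $|\alpha|\le\|k\|_1\le2$. Since $\delta$ cancels in $\hat\varphi$,

$$R\le\frac{h^2}4+4\Big(\frac1T+\frac{2p^3}n\Big)+2(2\sigma_\xi+\sigma_\eta)\sqrt{\frac pn}.$$

Together with $p^5/8\le n\le p^5/4$, this proves (12). ■

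## V. White Noise Records

A *white noise record* is a signal obtained by drawing $U_0,\cdots,U_{n-1}$ independently from a distribution $\mu$ and repeating them periodically. The distribution may be continuous or discrete and may depend on $n$. In this section, probabilities and expectations refer to the drawing of the record, and $R$ is evaluated for the record drawn.

*Theorem 2:*

(a) Let $\sigma>0$ and $\rho\le1/8$. There is $c>0$, depending only on $\sigma$, such that with probability tending to one, uniformly in $\mu$, every linear estimate satisfies

$$R\ge c\,(n\log n)^{-1/3}.$$

(b) Let $\rho>0$ be fixed, and let $\mu$ be uniform on $\lceil n^{1/6}\rceil$ equally spaced levels from $0$ to $1$. With probability tending to one, some linear estimate satisfies $R\le C(1+\sigma)n^{-1/3}$, where $C$ is an absolute constant.

*Remark 3:* In (a) the weights may be optimized for the record at hand, may have either sign, and may use all the outputs. The proof rests on the familiar fact that the maximal bias of a linear estimate is the same over a class and over its convex hull; cf. [2]. We exhibit a combination of delayed characteristics, all vanishing near $u$, that imitates an undelayed bump at $u$.

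*Proof of Theorem 2:* Indices are taken modulo $n$. For $j\ne0$, each of the $n$ pairs $(i,i-j)$ shares an index with at most two others. The pairs can thus be split into three families of disjoint pairs. Suppose $D(U_0,U_1)$ has mean zero and variance at most $v$, and that $|D|\le B$. Bernstein's inequality, applied to each family, gives

$$P\Big\{\Big|\sum_iD(U_i,U_{i-j})\Big|>3x\Big\}\le6\exp\Big(-\frac{x^2}{2nv+2Bx/3}\Big).\tag{13}$$

*Part (a).* Let $m=\lceil(n\log n)^{1/6}\rceil$. Divide $[0,1)$ into $8m$ half-open cells of length $\ell=1/(8m)$. Let $I$ be a cell of least $\mu$-measure, and let $u$ be its center. Write $\theta=\mu(I)$, $g=g_I$, and $w=w(u)$. Then

$$\theta\le1/(8m),\qquad Eg^2(U_0)\le Eg(U_0)\le\theta.$$

The first alternative in (6) already gives the assertion, so we may assume that

$$\sum_iw_ig(U_i)\ge1/2.\tag{14}$$

Suppose first that $\theta<n^{-2/5}$. By Markov's inequality, $\sum_ig^2(U_i)\le n^{2/3}$ with probability at least $1-n^{-1/15}$. On this event (4), (14), and the Cauchy–Schwarz inequality give $R\ge\sigma n^{-1/3}/2$.

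Now let $\theta\ge n^{-2/5}$. At most $3m+2$ cells have closures which come within distance $1/8$ of $0$ or of $u$. Choose $2m$ of the other cells and arrange them in pairs $(J_b,J_b')$, $b=1,\cdots,m$. Define

$$e_b=\Big(\frac1{\mu(J_b)}+\frac1{\mu(J_b')}\Big)^{-1/2}\Big(\frac{\mathbf 1_{J_b}}{\mu(J_b)}-\frac{\mathbf 1_{J_b'}}{\mu(J_b')}\Big).$$

These functions have mean zero and variance one under $\mu$, and $|e_b|\le\theta^{-1/2}$. No two of the functions $g,e_1,\cdots,e_m$ are nonzero at the same point. Put

$$X_{jb}=\sum_ig(U_i)e_b(U_{i-j}),\qquad f_j=\sum_bX_{jb}\,e_b,$$

$$\kappa(x,y)=\sum_be_b(x)e_b(y),\qquad r_d=\sum_{t=0}^{n-1}\kappa(U_t,U_{t+d}).$$

Since $ge_b=0$, we have $f_0=0$. Changing the order of summation, we obtain

$$\sum_{j=1}^{n-1}f_j(U_{i-j})=\sum_{d=0}^{n-1}r_d\,g(U_{i+d})=r_0\,g(U_i)+Z_i,\tag{15}$$

where $Z_i=\sum_{d\ne0}r_d\,g(U_{i+d})$.

Each nonzero $f_j$, divided by $\sup|f_j|$, belongs to $\Phi(u,\rho)$. Multiply (15) by $w_i$ and sum over $i$. Since $r_0\ge0$, it follows from (4), (5), and (14) that

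$$\frac{r_0}2\le R\,\Big(n\max_j\sup|f_j|+\frac{\|Z\|}{\sigma}\Big).\tag{16}$$

It remains to estimate $r_0$, $f_j$, and $Z$. None of them depends on the weights.

First, $\kappa(U_t,U_t)$ has mean $m$ and lies in $[0,1/\theta]$. By Chebyshev's inequality,

$$P\{r_0<nm/2\}\le4/(nm\theta)\to0.\tag{17}$$

Second, apply (13) to $X_{jb}$ with $v=\theta$, $B=\theta^{-1/2}$, and $x=3(n\theta\log n)^{1/2}$. For large $n$ we have $2Bx/3\le n\theta$, so the probability is at most $6n^{-3}$. There are fewer than $nm$ pairs $(j,b)$. Hence, with probability tending to one,

$$\max_j\sup|f_j|\le\theta^{-1/2}\max_{j,b}|X_{jb}|\le9\sqrt{n\log n}.\tag{18}$$

Third,

$$Z_i=\sum_{t\ne t'}g(U_{i+t'-t})\,\kappa(U_t,U_{t'}).$$

Terms in which $i+t'-t$ equals $t$ or $t'$ vanish identically, and we discard them. In the other terms write $g=\tilde g+\bar g$, where $\bar g=Eg(U_0)$.

A term containing $\tilde g$ has zero integral with respect to each of its three variables. Two such terms are therefore orthogonal unless they involve the same set of indices, and each set occurs at most six times. Each term has second moment at most $\theta m$, because $E\kappa^2(U_0,U_1)=m$.

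Likewise, two terms containing $\bar g$ are orthogonal unless they involve the same set $\{t,t'\}$, which occurs at most twice. Each has second moment at most $\theta^2m$. Terms of different kinds are orthogonal. Thus

$$EZ_i^2\le6n^2\theta m+2n^2\theta^2m\le n^2,$$

and by Markov's inequality

$$P\{\|Z\|>n\sqrt{n\log n}\}\le1/\log n.\tag{19}$$

Combining (16)–(19), we conclude that, with probability tending to one,

$$R\ge\frac{m}{4(9+1/\sigma)\sqrt{n\log n}}\ge\frac{(n\log n)^{-1/3}}{4(9+1/\sigma)}.$$

*Part (b).* Now let $m=\lceil n^{1/6}\rceil$. For a level $a$ and a function $F$ on the levels with values $\pm1$ and mean $\bar F$, put $D(y,z)=\mathbf 1_{\{y=a\}}(F(z)-\bar F)$. Apply (13) with $v=1/m$, $B=2$, and $x=3\sqrt n$. For large $n$ the probability is at most $6e^{-3m}$, while there are fewer than $mn2^m$ triples $(a,j,F)$. By Chebyshev's inequality, all levels occur at least $n/(2m)$ times with probability tending to one.

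Hence, with probability tending to one, the mean of $F(U_{i-j})$ over $\{i:U_i=a\}$ differs from $\bar F$ by at most $18m/\sqrt n$, for all $a$, all $j\ne0$, and all such $F$. By convexity this extends to every $F$ with $|F|\le1$.

Interpolate the level means of the outputs linearly and subtract the value at $0$. Once $1/(m-1)\le\rho$, the proof of Theorem 1 applies with the last bound in place of (8). It gives $R=O(m^{-2}+m/\sqrt n+\sigma\sqrt{m/n})$, as required. ■

## VI. Optimality of the Rate

We now show that no other periodic signal improves the order in (12) for linear estimates.

*Theorem 3:* For every signal of period $n$ and every linear estimate, the following hold.

(a) If $\sigma>0$, then $R\ge cn^{-2/5}$, where $c>0$ depends only on $\sigma$.

(b) If $\rho\le1/15$, then, even for $\sigma=0$,

$$R\ge\tfrac14\min\{1,(n\rho)^{-1/2}\}.$$

*Remark 4:* Part (a) is the classical bound for nonparametric regression [13], included for completeness. Part (b) is due to the dynamics alone. For $\rho=h$ it matches (12) when there are no disturbances. Its proof adapts Welch's bound [15], in the trace and rank form used in [1].

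*Proof of Theorem 3:* (a) Divide $[0,1)$ into $m=\lceil n^{1/5}\rceil$ equal cells. One of them contains at most $n/m$ of the inputs. By (4), (6), and the Cauchy–Schwarz inequality,

$$R\ge\min\Big\{\frac1{48m^2},\ \frac\sigma2\sqrt{\frac mn}\Big\}.$$

(b) Let $m=\lfloor1/(3\rho)\rfloor$, so that $m\ge5$ and $m\ge1/(4\rho)$. For $a=1,\cdots,m$ put $x_a=3a\rho$, and let $\chi_a$ be the indicator of $(x_a-3\rho/2,\ x_a+3\rho/2)$. Define

$$C_{ab}(j)=\sum_iw_i(x_a)\chi_b(U_{i-j}).$$

Every function $\sum_b\pm\chi_b$ belongs to every class $\Phi(x_a,\rho)$. By (4) and (5),

$$\sum_b|C_{ab}(0)-\mathbf 1_{\{a=b\}}|\le R,\qquad\sum_b|C_{ab}(j)|\le R\quad(0<j<n).$$

With time indices taken modulo $n$, form the $mn\times mn$ matrix

$$A_{(a,s),(b,t)}=C_{ab}(t-s)=\sum_iw_{i-s}(x_a)\chi_b(U_{i-t}).$$

The last expression shows that its rank is at most $n$. The modulus of the trace does not exceed the sum of the singular values, so $(\operatorname{tr}A)^2\le n\|A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

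Assume $R\le1/4$. Then

$$\operatorname{tr}A\ge mn(1-R),\qquad\|A\|_F^2\le mn\big[(1+R)^2+nR^2\big].$$

Consequently

$$nR^2\ge m(1-R)^2-(1+R)^2\ge\frac{9m-25}{16}\ge\frac m4\ge\frac1{16\rho}.\qquad■$$

The same argument shows that the order in (8) cannot be improved. Take any sequence of period $n$ with $p$ equally frequent symbols, and let $\varepsilon$ be the supremum of the left side of (8) over $a$, $j$, and $F$. Let $C_{ab}(j)$ be the frequency of $c_{i-j}=b$ among the times with $c_i=a$, minus $1/p$. For $j\ne0$ we have $\sum_b|C_{ab}(j)|\le2\varepsilon$. The corresponding matrix $A$ has rank at most $n$ and trace $n(p-1)$, and $\|A\|_F^2\le n(p-1+4np\varepsilon^2)$. Therefore

$$\varepsilon^2\ge\frac{(p-1)(p-2)}{4np}.$$

## VII. Final Remarks

Signal (7) also serves for the linear subsystem. Let $G$ have mean zero over the levels and satisfy $|G|\le1$, and put $\beta=p^{-1}\sum_aG(ah)\varphi(ah)$. By the lemma, for $1\le s\le n$ the correlation $n^{-1}\sum_iG(U_i)Y_{i+s}$ estimates $\beta(k_s+k_{s+n}+\cdots)$ with bias at most $M\|k\|_1(1/T+2p^3/n)$.

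For a larger class of systems, the gap between the two kinds of input concerns all estimates. Consider the additive systems

$$Y_{i+1}=\sum_{j=0}^{n-1}\varphi_j(U_{i-j})+\eta_{i+1},\qquad\varphi_0\in\Phi(u,\rho),\quad\sum_{j\ge1}\sup|\varphi_j|\le1,$$

with nondegenerate Gaussian noise and $h\le\rho\le1/8$. The proof of Theorem 1 treats each lag separately, so with signal (7) the value $\varphi_0(u)$ is still recovered with error $O(n^{-2/5})$.

For a white noise record, take $\lambda=c(n\log n)^{-1/3}$ with $c$ small, and use the notation of the proof of Theorem 2(a). Let $\varphi_0=\lambda g$. For $j\ge1$ let $\varphi_j=0$ if $\theta<n^{-2/5}$, and $\varphi_j=-\lambda f_j/r_0$ otherwise. By (15) and the estimates in that proof, with probability tending to one this system is admissible and its mean output has norm at most $2c$. Yet $\varphi_0(u)=\lambda$. The two-point bound [14, Theorem 2.2], applied to this system and the zero system, shows that every estimate, linear or not, has worst-case error at least a constant multiple of $\lambda$.

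Several questions remain open.

- For Hammerstein systems, we do not know whether Theorem 2(a) extends to nonlinear procedures, such as the joint estimation of both subsystems in [12]. Nor do we know whether its logarithm can be removed.
- For $\sigma=0$ and fixed $\rho$, Theorems 1 and 3 leave a gap between $n^{-1/2}$ and $n^{-2/5}$.
- We have assumed the steady state. If the input is zero until one period before the observations begin, $E\hat\psi(u)$ changes by at most $2\sup|\varphi|\sum_{j>n}|k_j|$. This is negligible for any stable ARMA subsystem, but not uniformly over $\mathcal K$. We do not know whether some signal started from rest gives (12) for estimate (1).

## Appendix

### Proof of the Lemma

Fix $t$ and let $i=t+Lx$. As $x$ runs over $0,\cdots,T-1$, the element $y=\gamma^{x+2\omega_t}$ runs over the nonzero elements of $\mathbb F_{p^3}$, and $c_i=\operatorname{Tr}y+t$. The equation $\operatorname{Tr}y=a-t$ has $p^2$ solutions. One of them is $y=0$ exactly when $t\equiv a\pmod p$, which happens for $L/p$ values of $t$. Thus $a$ occurs $Lp^2-L/p=n/p$ times.

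By periodicity we may write $j=\tau+Ls$, where $0\le\tau<L$, $0\le s<T$, and $(\tau,s)\ne(0,0)$. Let $t'=t-\tau$ if $t\ge\tau$, and $t'=t-\tau+L$ otherwise. Since $p$ divides $L$,

$$c_{i-j}=\operatorname{Tr}(\lambda_ty)+t-\tau\pmod p,$$

where

$$\lambda_t=\gamma^{\nu_t},\qquad\nu_t=2(\omega_{t'}-\omega_t)-s-\mathbf 1_{\{t<\tau\}}.$$

Adding and subtracting the terms with $y=0$, we obtain

$$\sum_{i:\,c_i=a}F(c_{i-j})=\sum_{t=0}^{L-1}S_t-\frac LpF(a-\tau),\tag{20}$$

where

$$S_t=\sum_{y:\,\operatorname{Tr}y=a-t}F\big(\operatorname{Tr}(\lambda_ty)+t-\tau\big).$$

After multiplication by $p/n$, the last term of (20) has modulus at most $1/T$.

If $\lambda_t\notin\mathbb F_p$, the linear forms $\operatorname{Tr}y$ and $\operatorname{Tr}(\lambda_ty)$ are linearly independent over $\mathbb F_p$. Every pair of their values is then taken $p$ times, and $S_t=p\sum_bF(b)=0$. If $\lambda_t\in\mathbb F_p$, then

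$$S_t=p^2F\big(\lambda_ta+(1-\lambda_t)t-\tau\big).\tag{21}$$

The second case occurs exactly when $\nu_t$ is divisible by $H=p^2+p+1$.

*Case $\tau=0$.* Here $\lambda_t=\gamma^{-s}\ne1$ does not depend on $t$. If it lies outside $\mathbb F_p$, all $S_t$ vanish. If it lies in $\mathbb F_p$, the argument of $F$ in (21) takes every value $L/p$ times as $t$ varies. In both situations $\sum_tS_t=0$.

*Case $\tau\ne0$.* On each of the two ranges $t\ge\tau$ and $t<\tau$, the difference $d=t'-t$ is constant, and $0<|d|<L\le q-1$. Hence $\omega^d\not\equiv1\pmod q$. Since

$$\omega_{t'}-\omega_t\equiv\omega^t(\omega^d-1)\pmod q,$$

the integers $\omega_{t'}-\omega_t$ are nonzero, and they are distinct within each range. They lie in $[-(q-2),q-2]$, and $2q<4L\le p^2<H$, so they are also distinct modulo $H$. As $H$ is odd, the $\nu_t$ are distinct modulo $H$ within each range. At most two values of $t$ therefore give $\lambda_t\in\mathbb F_p$, and $|\sum_tS_t|\le2p^2$. Together with (20), this proves (8).

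Finally, let $0<j<L$, so that $s=0$ and $\tau\ne0$. Then $\nu_t$ is a nonzero even integer for $t\ge\tau$ and an odd integer for $t<\tau$. Moreover $|\nu_t|\le2q-3<H$. No $\nu_t$ is divisible by $H$, so all $S_t$ vanish and only the term $1/T$ remains. ■
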